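# Sharp First-Order Limits of Lyapunov–Krasovskii Bounds on the Output-to-Output Gain under Small Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifullaev and Teixeira bound the output-to-output gain (OOG) of an observer-based loop with time-varying delays by linear matrix inequalities (LMIs). This paper determines how far their bound can be improved, to first order in the delay size. We consider sensor perturbations and fixed positive bounds on the delay rates. The delay-free loop is assumed stable and detectable from its uncorrupted sensors, with its bound attained by a positive definite storage function. We find the exact slope of the worst-case OOG. We also find the best slope certified by any quadratic Lyapunov–Krasovskii functional whose memory is one delay window.

Let $m$ be the larger of the numbers of actuators and uncorrupted sensors, and suppose that constant delays weaken no worst-case sinusoid to first order. For $m=1$, the LMIs overestimate the slope by a factor of at most $\pi$, and the best quadratic functional by at most $\pi/2$. One second-order plant attains both constants. For $m=2$ the LMI factor can be infinite, whereas the worst factor for the best quadratic functional has order $\sqrt m$.

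## 1. Introduction

A perturbation of a networked control loop is most harmful when it degrades performance while leaving little trace in the detector. The output-to-output gain of Teixeira et al. (2015) measures this as the largest performance energy compatible with unit residual energy. For delay-free loops, its computation is studied by Arnström and Teixeira (2025), and the limitations imposed by unstable zeros by Dong et al. (2025).

Seifullaev and Teixeira (2026) extended the metric to loops with time-varying measurement and actuation delays. They obtained an LMI upper bound from the reciprocally convex inequality of Park et al. (2011). In their example, the bound matches the delay-free value at zero delay and then moves away from the simulated gains. This gap could come from the chosen functional, from quadratic functionals as a class, or from delay variations that the simulation omits.

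Many refinements of delay-dependent conditions are available. They include Bessel–Legendre inequalities (Seuret and Gouaisbaut, 2018), integral quadratic constraints (Kao and Rantzer, 2007), and partial integral equations (Talitckii et al., 2026). Zhang et al. (2001) explained the conservatism of several Lyapunov tests by the larger uncertainty sets that they implicitly cover. For switched systems, quadratic functions are known to be insufficient (Dayawansa and Martin, 1999), and nonquadratic storage functions characterize the gain (Hirata and Hespanha, 2010). Periodic parameter signals give numerical lower bounds (Peni and Seiler, 2015). These works do not give sharp factors between a delay-dependent bound and the true gain.

This paper separates the three causes for small delays. Under Assumption 1 below, it contributes the following.

- *Exact slopes.* We determine the first-order growth of the worst-case OOG and of the best bound from quadratic functionals with one window of memory. We construct functionals that approach both slopes.
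- *Sharp factors.* When constant delays weaken no worst-case sinusoid to first order, the largest ratios of certified slope to true slope are as follows.

| Bound | $m=1$ | Several channels |
|---|---|---|
| LMIs of Seifullaev and Teixeira | $\pi$ | infinite already for $m=2$ |
| Best quadratic functional | $\pi/2$ | between $\sqrt m$ and $\frac\pi2\sqrt m$, for $m$ a power of two |

- *A law for single loops.* For a stable single-input single-output plant and one peak frequency, no such quadratic functional improves the LMI slope. The true slope is nevertheless $2/\pi$ times that slope.
- *No guarantee at a fixed delay.* The LMI bound can exceed the OOG by an arbitrary factor, even for first-order plants.

The comparison of slopes uses the Gaussian argument of Ben-Tal and Nemirovski (2002). Our constant $c_m$ is their matrix cube constant for size $2m$, evaluated by Helton et al. (2019). The duality argument is in the spirit of Rantzer (1996), and correcting a storage function at first order is a standard averaging device.

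Section 2 states the problem and Section 3 proves the general results. Section 4 treats loops in which every sensor is perturbed. Section 5 gives the extremal examples, and Section 6 concludes.

## 2. Problem Formulation

The loop is
$$
\begin{aligned}
\dot x_p&=A_px_p+B_p\tilde u, & y_p&=C_ox_p+D_o\tilde u,\\
\dot{\hat x}&=A_p\hat x+B_pu+Ky_r, & u&=L\hat x,\\
\tilde u(t)&=u(t-\tau_u(t)), & y_r(t)&=C_mx_p(t-\tau_y(t))+Da(t)-C_m\hat x(t).
\end{aligned}\tag{1}
$$
Here $u\in\mathbb R^{n_u}$ is the control, $y_r\in\mathbb R^{n_y}$ the residual, and $a\in\mathbb R^{n_a}$ the perturbation. We normalize $D^TD=I$ and put
$$\Pi=I-DD^T,\qquad m=\max\{n_u,\ n_y-n_a\}.$$

The index $i$ always ranges over $\{u,y\}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L_2(\mathbb R_+)$ norm, $|x|_R^2=x^*Rx$, and $s^+=\max\{s,0\}$.

With $x=(x_p,\hat x)\in\mathbb R^n$ and $v_i(t)=H_i[x(t)-x(t-\tau_i(t))]$, the loop reads
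$$
\dot x=f:=Ax+Ba-\sum_iE_iv_i,\qquad y_p=C_px-D_ov_u,\qquad y_r=C_rx+Da-v_y,\tag{2}
$$
where
$$
A=\begin{bmatrix}A_p&B_pL\\KC_m&A_p+B_pL-KC_m\end{bmatrix},\quad E_u=\begin{bmatrix}B_p\\0\end{bmatrix},\quad E_y=\begin{bmatrix}0\\K\end{bmatrix},\quad B=E_yD,
$$
$$H_u=[0,\ L],\quad H_y=[C_m,\ 0],\quad C_p=[C_o,\ D_oL],\quad C_r=[C_m,\ -C_m].$$

Fix $\theta_i,d_i\in(0,1]$, and let $h_i=\theta_ih$ with $h\in(0,1]$. Delays are *admissible* if they are locally Lipschitz, $0\le\tau_i\le h_i$, and $\dot\tau_i\le d_i$. The worst-case OOG is
$$G(h)=\sup\{\|y_p\|^2:\ \|y_r\|\le1,\ a\in L_{2e},\ \text{admissible delays, zero initial history}\}.$$

**Definition 1.** Let $\tau_t$ and $x_t$ be the segments of the delays and of the state on $[t-h,t]$. State segments are absolutely continuous with square integrable derivative. A *quadratic certificate of level $g$* is a functional $V(t,\tau_t,x_t)$ that is a positive semidefinite quadratic form in $x_t$ and satisfies
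$$V\big|_{t_2}-V\big|_{t_1}\le\int_{t_1}^{t_2}\big(g|y_r|^2-|y_p|^2\big)\,dt.\tag{3}$$
This is required for all admissible delays and all solutions on $[t_1,t_2]$, from any initial segment. The infimum of the levels is $G_Q(h)$.

The definition places no restriction on the kernels of $V$, or on the integral inequalities used to verify (3).

Let $G_L(h)$ be the best bound given by Theorem 1 of Seifullaev and Teixeira (2026). To restate that theorem, replace $x(t-\tau_i)$ and $x(t-h_i)$ by free vectors $x_i^\tau$ and $x_i^h$. Its conditions ask for $P,R_i,S_i,Q_i>0$ and $\mathcal R_i=\begin{bmatrix}R_i&S_{12}^i\\ *&R_i\end{bmatrix}\ge0$ such that, for all $(x,a,x_i^\tau,x_i^h)$,
$$
\begin{aligned}
\Phi:={}&2x^TPf+|y_p|^2-g|y_r|^2+\sum_i\Big\{h_i^2|f|_{R_i}^2-\big|(x-x_i^\tau,\ x_i^\tau-x_i^h)\big|_{\mathcal R_i}^2\\
&+|x|_{S_i+Q_i}^2-|x_i^h|_{S_i}^2-(1-d_i)|x_i^\tau|_{Q_i}^2\Big\}\le0.
\end{aligned}\tag{4}
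$$
Indeed, after scaling by $g=1/\gamma$, their descriptor form equals $\Phi$ on the subspace $\dot x=f$. Conversely, their multipliers $P_2=P$ and $P_3=\sum_ih_i^2R_i$ turn it into $\Phi-|\dot x-f|_{P_3}^2$. Their functional is a quadratic certificate, so
$$G\le G_Q\le G_L.$$

**Remark 1.** Those LMIs are infeasible whenever an actuator or physical perturbation enters the state equation. In their notation, the corresponding diagonal block of $\Psi_{77}$ is positive semidefinite. Hence $\Psi\le0$ forces the matching columns of $P_3^TB$ to vanish, while $\Psi_{22}\le0$ makes $P_3$ invertible. This is why (1) has only sensor perturbations.

**Assumption 1.**

(a) The matrices $A_p+B_pL$ and $A_p-KC_m$ are Hurwitz, and $(A_p,\Pi C_m)$ is detectable.

(b) The infimum $g_0$ of those $g$ for which some $P>0$ satisfies
$$2x^TP(Ax+Ba)+|C_px|^2-g|C_rx+Da|^2\le0\quad\text{for all }x,a\tag{5}$$
is positive and is attained at some $P_0>0$.

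Part (a) makes $A$ Hurwitz. Section 4 shows that (b) follows from (a) when all sensors are perturbed and the gain is nonzero. Our aim is to compare the slopes of $G$, $G_Q$ and $G_L$ at $h=0$.

## 3. Main result: exact slopes and limits of improvement

Assumption 1 holds throughout this section.

### 3.1 Worst-case motions

Completing the square, the left side of (5) at $(g_0,P_0)$ equals $-g_0|w|^2-x^T\Lambda x$, where
$$w=a-Fx,\qquad F=g_0^{-1}B^TP_0-D^TC_r,\qquad\Lambda\ge0.$$
Put $A_F=A+BF$, $C_F=C_r+DF$, $\bar H_u=H_u$ and $\bar H_y=\Pi H_y$. Define
$$p_u(x)=-(E_u^TP_0+D_o^TC_p)x,\qquad p_y(x)=(g_0C_F-E_y^TP_0)x,\qquad q_i(x)=\bar H_iA_Fx,$$
and define symmetric matrices $M_i$ and $N$ by
$$\mu_i(x)=2p_i(x)^Tq_i(x)=x^TM_ix,\qquad \nu(x)=|C_Fx|^2=x^TNx.$$
The formula for $F$ gives $D^Tp_y=0$, so $p_y=\Pi p_y$. Expanding (2) gives
$$
\begin{aligned}
2x^TP_0f+|y_p|^2-g_0|y_r|^2={}&-g_0|w|^2-x^T\Lambda x+2\sum_ip_i(x)^Tv_i\\
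&+2g_0w^TD^Tv_y+|D_ov_u|^2-g_0|v_y|^2.
\end{aligned}\tag{6}
$$

Let $\mathcal Z$ be the subspace of those $z$ whose *motion* $e^{A_Ft}z$ is bounded on $\mathbb R$ and stays in $\ker\Lambda$. Each such motion is a finite sum of sinusoids, which are themselves motions in $\mathcal Z$. Averaging (6) with $v=0$ shows that these sinusoids are exactly the delay-free steady states whose performance power is $g_0$ times their residual power. We call them *worst-case sinusoids*.

Let $\mathcal H$ be the space of continuous functions on $\mathbb R^n$ that are positively homogeneous of degree two. For $\varphi\in\mathcal H$ and $z\in\mathcal Z$, let $\langle\varphi\rangle(z)$ be the time average of $\varphi(e^{A_Ft}z)$.

The quadratic form $\langle\nu\rangle$ is positive definite on $\mathcal Z$. Indeed, $\langle\nu\rangle(z)=0$ gives $y_r\equiv0$ along the motion. Then $\hat x$ obeys Hurwitz dynamics and is bounded on $\mathbb R$, so $\hat x=0$. It follows that $\dot x_p=A_px_p$ and $\Pi C_mx_p=0$. Detectability and boundedness now give $x_p=0$.

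Suppose that
$$\Sigma\ge0,\qquad A_F\Sigma+\Sigma A_F^T=0,\qquad\Lambda\Sigma=0.\tag{7}$$
Then $e^{A_Ft}\Sigma e^{A_F^Tt}=\Sigma$, so the range of $\Sigma$ lies in $\mathcal Z$. The law of $\xi\sim\mathcal N(0,\Sigma)$ is invariant under $e^{A_Ft}$, and therefore
$$\mathbb E\varphi(\xi)=\mathbb E\langle\varphi\rangle(\xi),\qquad\varphi\in\mathcal H.\tag{8}$$
In particular, $\operatorname{tr}N\Sigma$ dominates a fixed positive multiple of $\operatorname{tr}\Sigma$. The convex set
$$\mathcal S=\{\Sigma:\ (7)\text{ holds and }\operatorname{tr}N\Sigma=1\}$$
is thus compact.

**Lemma 1.** *In each of the following cases there exist $c\ge0$, $\delta>0$ and $W\in\mathcal H\cap C^1$ such that*
$$\nabla W(x)^TA_Fx+\varphi(x)\le c\,x^T\Lambda x-\delta|x|^2\quad\text{for all }x.\tag{9}$$

*(a) $\varphi\in\mathcal H$ and $\langle\varphi\rangle<0$ on $\mathcal Z\setminus\{0\}$.*

*(b) $\varphi(x)=\max_l x^TU_lx$ for finitely many symmetric $U_l$, and $\sum_l\operatorname{tr}U_l\Sigma_l<0$ whenever $\Sigma_l\ge0$ and $\sum_l\Sigma_l\in\mathcal S$.*

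*In case (b), $W$ can be taken quadratic.*

*Proof.* Let $W$ range over the class in question and $c$ over $[0,\infty)$. The functions $\nabla W^TA_Fx+\varphi-c\,x^T\Lambda x$ form a convex set of continuous functions on the unit sphere. If (9) fails, this set misses the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems then give a random unit vector $\xi$ for which each of them has nonnegative expectation. Hence
$$\mathbb E\,\nabla W(\xi)^TA_F\xi=0\ \text{ for all }W,\qquad\Lambda\xi=0\ \text{ a.s.},\qquad\mathbb E\varphi(\xi)\ge0.$$
Taking $W$ quadratic shows that $\mathbb E\xi\xi^T$ satisfies (7). So $\xi\in\mathcal Z$ almost surely, and a positive multiple of $\mathbb E\xi\xi^T$ lies in $\mathcal S$.

In case (b), split $\mathbb E\xi\xi^T$ according to the first index that attains the maximum in $\varphi(\xi)$. This contradicts the hypothesis.

In case (a), the class of $W$ is invariant under composition with $e^{A_Ft}$, so $\mathbb EW(e^{A_Ft}\xi)$ is constant in $t$. Uniform approximation on the sphere extends this to $\varphi$. Averaging in $t$ gives $\mathbb E\varphi(\xi)=\mathbb E\langle\varphi\rangle(\xi)<0$, a contradiction. ∎

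The set $\mathcal S$ is nonempty, and hence $\mathcal Z\neq\{0\}$. Otherwise, case (b) with $\varphi=0$ would supply $W=x^TP_1x$. Then $P_0+\varepsilon P_1$ would satisfy (5) strictly at $g_0$ for small $\varepsilon>0$, contradicting minimality.

Let $\sigma$ range over the four points of $\{0,\theta_u\}\times\{0,\theta_y\}$, and put $M_\sigma=\sum_i\sigma_iM_i$. Define
$$
\kappa=\sup_{z\in\mathcal Z\setminus\{0\}}\frac{\sum_i\theta_i\langle\mu_i^+\rangle(z)}{\langle\nu\rangle(z)},\qquad
\kappa_-=\Big(\max_{z\in\mathcal Z\setminus\{0\}}\frac{-\sum_i\theta_i\langle\mu_i\rangle(z)}{\langle\nu\rangle(z)}\Big)^+,
$$
$$\kappa_Q=\max\Big\{\sum_\sigma\operatorname{tr}M_\sigma\Sigma_\sigma:\ \Sigma_\sigma\ge0,\ \sum_\sigma\Sigma_\sigma\in\mathcal S\Big\}.$$

To interpret $\kappa_-$, take a worst-case sinusoid $\operatorname{Re}(ze^{\mathrm j\omega t})$. Suppose that complex $(x,a,v)$ lie within $O(\varepsilon)$ of $(z,Fz,0)$ and satisfy $f=\mathrm j\omega x$. The Hermitian extension of (6) gives
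$$|y_p|^2-g_0|y_r|^2=2\operatorname{Re}\sum_ip_i(z)^*v_i+O(\varepsilon^2).\tag{10}$$
Since $A$ is Hurwitz, for small $h$ there is such a solution with $a=Fz$ and $v_i=(1-e^{\mp\mathrm j\omega h_i})H_ix$. It satisfies
$$\frac{|y_p|^2}{|y_r|^2}=g_0\pm h\,\frac{\sum_i\theta_i\langle\mu_i\rangle}{\langle\nu\rangle}+O(h^2).\tag{11}$$
Averages of quadratic forms add over distinct frequencies, so the maximum in $\kappa_-$ is attained at a sinusoid. Thus $\kappa_-=0$ means that the constant delays $\tau_i=h_i$ weaken no worst-case sinusoid to first order.

### 3.2 The true gain and the best quadratic bound

For the lower bounds we run several copies of the loop and occasionally replace them by orthogonal combinations of one another. This operation preserves the sum of any quadratic form over the copies. The next lemma computes the resulting energies.

**Lemma 2.** *Let $Z(t)=e^{A_Ft}Z_0$, where the $n'$ columns of $Z_0$ lie in $\mathcal Z$. Let $o_1(t),\dots,o_{n'}(t)$ be a piecewise constant orthonormal basis of $\mathbb R^{n'}$, and let $\sigma_{il}(t)\in[0,\theta_i]$ be continuous. Consider (2) for matrix signals with $n'$ columns and zero initial history, where*
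$$a=FZ\,\mathbf 1_{[0,T]},\qquad v_i(t)o_l(t)=H_i\big[x(t)-x(t-h\sigma_{il}(t))\big]o_l(t).$$
*For fixed $k$ and small $h$, uniformly in $T\ge1$,*
$$\|y_p\|^2-(g_0+kh)\|y_r\|^2=h\int_0^T\sum_l\Big[\sum_i\sigma_{il}\,\mu_i(Zo_l)-k\nu(Zo_l)\Big]dt+O(1+h^2T).\tag{12}$$

*Proof.* By Cauchy–Schwarz, $|v(t)|^2\le Ch\int_{t-h}^t|\dot x|^2$. Hence $\|v\|\le Ch\|\dot x\|$ on every interval $[0,t]$. Since $A$ is Hurwitz, $\|x\|+\|\dot x\|\le C(\|a\|+\|v\|)$ on the same intervals. For small $h$ it follows that $\|x\|+\|\dot x\|=O(\sqrt T)$, $\|v\|=O(h\sqrt T)$, and $x(t)\to0$.

Put $Z_T=Z\mathbf 1_{[0,T]}$ and $\beta=1+h\sqrt T$. The delay-free response equals $Z-e^{At}Z_0$ on $[0,T]$ and then decays exponentially from a bounded value. Its difference from $x$ is driven by $v$. Therefore
$$\|x-Z_T\|+\|\dot x-A_FZ_T\|=O(\beta).$$
In particular, $w=F(Z_T-x)$, $\Lambda^{1/2}x$ and $y_r-C_FZ_T$ have norm $O(\beta)$. Integrating $\dot x$ over the delay window gives
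$$v_io_l=h\sigma_{il}H_iA_FZ_To_l+\text{an error of norm }O(h\beta).$$
Here the variation of $Z_T$ across a window, including its two jumps, contributes $O(h^2\sqrt T+h^{3/2})$.

Apply (6) to the signals multiplied by $o_l$, sum over $l$, and integrate. The first term integrates to zero, because it is the derivative of $\operatorname{tr}x^TP_0x$. Subtract $kh\|y_r\|^2$. All errors are $O(\beta^2+h\beta\sqrt T)=O(1+h^2T)$, which proves (12). ∎

**Theorem 1.** *Under Assumption 1, for fixed $\theta_i,d_i\in(0,1]$ and $h\to0$,*
$$G(h)=g_0+\kappa h+o(h),\qquad G_Q(h)=g_0+\kappa_Qh+o(h).$$

*Proof. Upper bounds.* Let
$$\varphi=\sum_i\theta_i\mu_i^+-k\nu=\max_\sigma x^T(M_\sigma-kN)x.$$
Lemma 1 supplies $W$ if $k>\kappa$, and a quadratic $W$ if $k>\kappa_Q$. With $e=\dot x-A_Fx$, set
$$V=x^TP_0x+hW(x)+h^{-1/2}\int_{t-h}^t(s-t+h)|e(s)|^2ds.\tag{13}$$
This is nonnegative for small $h$. Put
$$\eta^2=h^{-1/2}\int_{t-h}^t|e|^2,\qquad\rho^2=h|x|^2+|w|^2+\eta^2.$$
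The last term of (13) has derivative $h^{1/2}|e|^2-\eta^2$. Variation of constants gives
$$x(t)-x(t-\tau_i)=\tau_iA_Fx(t)+O(h^2|x|+h^{3/4}\eta).$$
Consequently $v=O(h^{1/2}\rho)$, $e=Bw-\sum_iE_iv_i=O(\rho)$ and $y_r=C_Fx+O(\rho)$. Moreover,
$$2p_i^Tv_i\le h\theta_i\mu_i^+(x)+O(h^{1/4}\rho^2).$$
Using (6) and $|x|\le h^{-1/2}\rho$, we bound $\dot V+|y_p|^2-(g_0+kh)|y_r|^2$ above by
$$-g_0|w|^2-\eta^2-x^T\Lambda x+h\big(\nabla W^TA_Fx+\varphi\big)+O(h^{1/4}\rho^2).\tag{14}$$
By (9), this is at most $-\frac12\min\{g_0,1,\delta\}\rho^2$ for small $h$. Integration gives both upper bounds.

*Lower bound for $G$.* Let $k<\kappa$, and choose a motion $z(t)$ in $\mathcal Z$ with $\langle\varphi\rangle>0$. Use Lemma 2 with this single column and
$$\sigma_i(t)=\theta_i\min\{1,\ \mu_i^+(z(t))/\varepsilon\}.$$
Since $\sigma_i\mu_i\ge\theta_i(\mu_i^+-\varepsilon)$, the integrand in (12) has positive mean for a small fixed $\varepsilon$. The $\sigma_i$ are globally Lipschitz, so the delays $h\sigma_i$ are admissible for small $h$. For each sufficiently small $h$, (12) is positive for large $T$. Hence $G(h)\ge g_0+kh$.

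*Lower bound for $G_Q$.* Let $k<\kappa_Q$. Take maximizers $\Sigma_\sigma$ with sum $\Sigma$, and form $Z_0$ by placing the four matrices $\Sigma_\sigma^{1/2}$ side by side. Label each column $z_l$ by the point $\sigma^l$ from which it comes. The columns lie in $\mathcal Z$, and
$$Z(t)Z(t)^T=\Sigma=Z_0Z_0^T.$$
So for each grid point $t'\in\{0,\Delta,2\Delta,\dots\}$ there is an orthonormal basis with $Z(t')o_l=z_l$ for all $l$. Use this basis on $[t',t'+\Delta)$.

Set $\sigma_{il}(t)=\sigma_i^l\chi(t/\Delta)$, where $\chi:\mathbb R\to[0,1]$ is smooth, 1-periodic, and zero near the integers. The integrand in (12) then has mean
$$\int_0^1\chi(s)\sum_l(e^{A_F\Delta s}z_l)^TM_{\sigma^l}(e^{A_F\Delta s}z_l)\,ds-k.$$
This tends to $\kappa_Q-k$ as $\Delta\to0$ and $\int_0^1\chi\to1$. Fix $\Delta$ and $\chi$ for which it is positive. As before, (12) is positive for small $h$ and large $T$.

Now let $V$ be a quadratic certificate of level $g$. For small $h$, on each grid interval every signal $xo_l$ solves (2) with admissible delays, so it satisfies (3). Also, all delay segments vanish at the grid points. Hence the same quadratic form $V(t',0,\cdot)$ applies to every column there, and $\sum_lV(t',0,x_{t'}o_l)$ does not depend on the orthonormal basis.

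The inequalities (3), summed over $l$ and over the grid intervals, therefore telescope. Since $V$ starts at zero and is nonnegative, $\|y_p\|^2\le g\|y_r\|^2$. Thus $g\ge g_0+kh$. ∎

**Remark 2.** The upper bounds use no rate constraint, and the delays in the lower bounds satisfy $|\dot\tau_i|=O(h)$. Both slopes are therefore independent of $d_i>0$, and they are unchanged by the two-sided constraints $|\dot\tau_i|\le d_i$. No uniformity as $d_i\to0$ is claimed. A functional tailored to the entire delay signal is outside Definition 1.

### 3.3 The LMI bound and the comparison of slopes

Let $\underline\kappa_L$ and $\overline\kappa_L$ be the lower and upper limits of $(G_L(h)-g_0)/h$ as $h\to0$. We write $\kappa_L$ when they agree.

**Lemma 3.**

*(a) Let $\omega\ge0$, and let $\lambda_i\in\mathbb C$ satisfy $|\lambda_i|\le1$ and $|1-\lambda_i|\le\omega h_i$. If complex $x,a$ and $v_i=(1-\lambda_i)H_ix$ satisfy $f=\mathrm j\omega x$ and $y_r\ne0$, then $G_L(h)\ge|y_p|^2/|y_r|^2$.*

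*(b) For all $r_i,r_i'>0$ and $s_i\ge0$, with $x\sim\mathcal N(0,\Sigma)$,*
$$\overline\kappa_L\le\max_{\Sigma\in\mathcal S}\ \mathbb E\sum_i\theta_i\Big\{\frac{|p_i+2s_i\bar H_ix|^2}{4r_i}+\frac{|p_i|^2}{4r_i'}+(r_i+r_i')|q_i|^2\Big\}.\tag{15}$$

*Proof.* (a) Put $x_i^\tau=x_i^h=\lambda_ix$ in the Hermitian extension of (4). The first term vanishes and each brace is nonnegative.

(b) Let $k$ exceed the right side of (15), and let $\varphi$ be the form under the expectation minus $k\nu$. Lemma 1(b) gives $W=x^TP_1x$. Choose $g=g_0+kh$, $P=P_0+hP_1$, $Q_i=0$, and
$$R_i=\frac{r_i+r_i'}{h_i}\bar H_i^T\bar H_i+h^{-1/2}I,\qquad S_{12}^i=\frac{r_i-r_i'}{h_i}\bar H_i^T\bar H_i,\qquad S_i=s_i\bar H_i^T\bar H_i.$$
Put $\alpha_i=\bar H_i(x-x_i^h)$, $\alpha_i'=\bar H_i(x-2x_i^\tau+x_i^h)$, and
$$\eta^2=h^{-1/2}\sum_i\big(|x-x_i^\tau|^2+|x_i^\tau-x_i^h|^2\big).$$
Each $\mathcal R_i$ is positive definite, and the $\mathcal R_i$ terms in (4) sum to
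$$-\eta^2-\sum_i\big(r_i|\alpha_i|^2+r_i'|\alpha_i'|^2\big)/h_i.$$
Furthermore,
$$2p_i^Tv_i+|x|_{S_i}^2-|x_i^h|_{S_i}^2\le(p_i+2s_i\bar H_ix)^T\alpha_i+p_i^T\alpha_i'.$$
With $\rho^2=h|x|^2+|w|^2+\eta^2$, we have $v=O(h^{1/4}\rho)$ and $f=A_Fx+O(\rho)$. Hence
$$h_i^2|f|_{R_i}^2=h_i(r_i+r_i')|q_i|^2+O(h^{1/2}\rho^2).$$
Insert (6) into (4) and complete the squares in $\alpha_i$ and $\alpha_i'$. This bounds $\Phi$ by (14), so $\Phi$ is negative definite for small $h$. It remains so after a small positive multiple of $I$ is added to $S_i$ and $Q_i$. ∎

Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\mathbb R^m$, and define
$$c_m=\frac{m}{\mathbb E|\zeta^T\zeta'|}=\frac{\sqrt\pi\,\Gamma(1+m/2)}{\Gamma((m+1)/2)}.$$
We have $\mathbb E|\zeta^T\zeta'|=\sqrt{2/\pi}\,\mathbb E|\zeta|$ and $|\zeta|\ge m^{-1/2}\sum_l|\zeta_l|$. Thus $c_1=\pi/2$ and $c_m\le\frac\pi2\sqrt m$.

**Theorem 2.** *Under Assumption 1:*

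*(a) $\kappa\le\kappa_Q\le c_m\kappa+\frac12(c_m-1)\kappa_-$;*

*(b) $\underline\kappa_L\ge\max\{\kappa_Q,\kappa_-\}$;*

*(c) if $m=1$, then $\overline\kappa_L\le\pi\kappa+\frac\pi2\kappa_-$.*

*Proof.* For $\Sigma\in\mathcal S$, let $\tilde M_i=\Sigma^{1/2}M_i\Sigma^{1/2}$. With $\|\cdot\|_1$ denoting the trace norm, put
$$b(\Sigma)=\sum_i\theta_i\|\tilde M_i\|_1,\qquad b_0(\Sigma)=\sum_i\theta_i\operatorname{tr}\tilde M_i.$$
By (8), $b_0\ge-\kappa_-$.

The objective defining $\kappa_Q$ equals $\sum_i\theta_i\operatorname{tr}M_i\Sigma^{(i)}$ for some $0\le\Sigma^{(i)}\le\Sigma$. Each trace is at most the sum of the positive eigenvalues of $\tilde M_i$. Hence
$$\kappa_Q\le\max_{\Sigma\in\mathcal S}\tfrac12\big(b(\Sigma)+b_0(\Sigma)\big).\tag{16}$$
We note for later use that equality holds if $\mu_y$ is a nonnegative multiple of $\mu_u$ on $\mathcal Z$. To see this, let $\Pi_+$ be the positive spectral projection of $\tilde M_u$. Assign $\Sigma^{1/2}\Pi_+\Sigma^{1/2}$ to $\sigma=(\theta_u,\theta_y)$ and the rest of $\Sigma$ to $\sigma=0$.

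The maps $p_i$ and $q_i$ take values in a common space of dimension at most $m$, and $2\mu_i=|p_i+q_i|^2-|p_i-q_i|^2$. So $\tilde M_i$ has at most $m$ positive and at most $m$ negative eigenvalues. Pad each group with zeros to length $m$.

For $\xi\sim\mathcal N(0,\Sigma)$, the quantity $\mathbb E|\mu_i(\xi)|$ is a convex function of these eigenvalues. It is invariant under permutations and under a global change of sign. Average over permutations within each group, and then over exchanging the groups with a change of sign. This gives
$$\mathbb E|\mu_i(\xi)|\ge\frac{\|\tilde M_i\|_1}{2m}\,\mathbb E\big||\zeta|^2-|\zeta'|^2\big|=\frac{\|\tilde M_i\|_1}{c_m},$$
since $|\zeta|^2-|\zeta'|^2$ has the law of $2\zeta^T\zeta'$. By (8) and the definition of $\kappa$,
$$\kappa\ge\sum_i\theta_i\,\mathbb E\mu_i^+(\xi)\ge\tfrac12\big(b/c_m+b_0\big),\qquad\text{so}\qquad b\le c_m(2\kappa-b_0).\tag{17}$$
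Part (a) follows from (16), (17) and $G\le G_Q$.

For (b), use $G_Q\le G_L$ for the first bound. For the second, apply Lemma 3(a) with $\lambda_i=e^{\mathrm j\omega h_i}$, and take the lower sign in (11).

For (c), the maps $p_i$ and $q_i$ are scalar, so
$$\|\tilde M_i\|_1=2\big(\mathbb Ep_i^2\ \mathbb Eq_i^2\big)^{1/2}=\inf_{r>0}\mathbb E\Big(\frac{p_i^2}{2r}+2rq_i^2\Big).\tag{18}$$
Take $s_i=0$ and $r_i'=r_i$ in (15). The expression is convex in $(r_u,r_y)$ and linear in $\Sigma$ on the compact convex set $\mathcal S$. The minimax theorem gives $\overline\kappa_L\le\max_{\mathcal S}b$, and (17) completes the proof. ∎

## 4. Special cases

### 4.1 All sensors perturbed

When $D=I$, the perturbation can prescribe $y_r$ freely. The residual drives $u$ through $Y$, and $\tilde u$ drives $y_p$ through $\Theta$, where
$$Y(s)=L(sI-A_p-B_pL)^{-1}K,\qquad\Theta(s)=C_o(sI-A_p)^{-1}B_p+D_o.$$
Assumption 1(a) now includes that $A_p$ is Hurwitz.

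**Lemma 4.** *Let $D=I$, let Assumption 1(a) hold, and let $\Theta Y\not\equiv0$. Then Assumption 1(b) holds with $g_0=\|\Theta Y\|_\infty^2$, and every pair of constant delays gives OOG equal to $g_0$. Moreover, $\mu_y=0$ and $\kappa_-=0$. On a worst-case sinusoid, the complex amplitudes satisfy*
$$p_u=-\Theta(\mathrm j\omega)^*\Theta(\mathrm j\omega)\,u.\tag{19}$$

*Proof.* With $y_r$ as input, the delay-free state matrix $A_*=A-BC_r$ is block triangular and Hurwitz. The transfer function to $y_p$ is $\Theta Y$, and constant delays only shift $y_p$. Sinusoidal inputs show that (5) requires $g\ge\bar g:=\|\Theta Y\|_\infty^2$.

We use the nonstrict bounded real lemma (Zhou et al., 1996, Theorem 13.19). Since $A_*$ is Hurwitz and $\|C_p(sI-A_*)^{-1}B\|_\infty^2\le\bar g$, the equation
$$A_*^T\bar P+\bar PA_*+C_p^TC_p+\bar g^{-1}\bar PBB^T\bar P=0$$
has a real symmetric solution for which $\bar A=A_*+\bar g^{-1}BB^T\bar P$ has its spectrum in the closed left half-plane. Stability of $A_*$ gives $\bar P\ge0$. With $\bar w=y_r-\bar g^{-1}B^T\bar Px$, the left side of (5) equals $-\bar g|\bar w|^2$, and $\dot x=\bar Ax+B\bar w$.

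The equation shows that $\ker\bar P$ is $A_*$-invariant, and $\bar A=A_*$ on it. So $\ker\bar P$ lies in the stable subspace of $\bar A$. Let $x_s$ be the stable spectral component of $x$. Choose a positive definite quadratic form $U(x_s)$ with $\dot U\le C|\bar w|^2$. For small $\varepsilon>0$, the form $x^T\bar Px+\varepsilon U(x_s)$ is positive definite and satisfies (5) at $\bar g$. Hence $g_0=\bar g$ is attained.

Since $\Pi=0$, we have $\mu_y=0$. In (10), apply a small $v_u$ while keeping $y_r$ fixed. Then $y_p$ changes by $-\Theta v_u$, which gives (19). Finally, $q_u=\mathrm j\omega u$, so $\operatorname{Re}p_u^*q_u=0$ and $\kappa_-=0$. ∎

### 4.2 Single-loop systems

**Corollary 1.** *In the setting of Lemma 4, let $n_u=n_y=1$. Suppose that $|\Theta Y(\mathrm j\omega)|$ attains its maximum over $\omega\ge0$ at a single frequency $\omega_0$. Then*
$$G(h)=g_0\Big(1+\frac2\pi\,\omega_0h_u\Big)+o(h),$$
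*whereas both $G_Q(h)$ and $G_L(h)$ equal $g_0(1+\omega_0h_u)+o(h)$.*

*Proof.* Put $\alpha=|\Theta(\mathrm j\omega_0)|^2$. On $\mathcal Z$ we have $p_u=-\alpha u$, $q_u=\dot u$ and $\alpha\langle u^2\rangle=g_0\langle\nu\rangle$. Hence $\mu_u=-2\alpha u\dot u$ is a zero-mean sinusoid of amplitude $2\omega_0g_0\langle\nu\rangle$, and $\kappa=2\theta_u\omega_0g_0/\pi$.

Equality in (16), together with (18), gives $\kappa_Q=\theta_u\omega_0g_0$. In (15), take $s_u=\alpha/2$, let $r_u\to0$, and optimize $r_u'$. This gives $\overline\kappa_L\le\theta_u\omega_0g_0$, and Theorem 2(b) gives the reverse inequality. ∎

For these loops the whole increase of the OOG is caused by delay variation. To first order, the whole conservatism of the LMIs is shared by every quadratic certificate. The nonquadratic version of (13) removes it.

## 5. Examples

**Theorem 3.** *Fix any $\theta_i,d_i\in(0,1]$. Each of the following occurs for a loop that has a controllable and observable plant, satisfies Assumption 1, and has $\kappa_-=0$.*

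*(a) $m=1$ and $\kappa_L=2\kappa_Q=\pi\kappa>0$.*

*(b) $m=2$ and $\kappa=\kappa_Q=0<\underline\kappa_L$.*

*(c) For any power of two $m$ and any $\varepsilon>0$: $\kappa\le(1+\varepsilon)\theta_u$ and $\kappa_Q\ge\sqrt m\,\theta_u$.*

*(d) For any $\Omega\ge2$: the plant is scalar, and $G(h)\le8/\Omega$ while $G_L(h)\ge h_u^2/12$ for all $h\in(0,1]$.*

### 5.1 An oscillator with a monitoring sensor

*Proof of (a) and (b).* Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Take $E=(1,0)^T$ for (a) and $E=I_2$ for (b). Set $y_p=\tilde u$ and
$$A_p=J+EE^T,\quad B_p=-2E,\quad C_m=\begin{bmatrix}2E^T\\2E^T\end{bmatrix},\quad L=E^T,\quad K=[E,\ 0],\quad D=\begin{bmatrix}I\\0\end{bmatrix}.$$
Both matrices in Assumption 1(a) equal $J-EE^T$, which is Hurwitz. The plant is controllable, and it is observable from the second sensor block.

Write $y_r=(y_1,y_2)$. Without delays,
$$\dot x_p=Jx_p+E(E^Tx_p-2u),\qquad\dot{\hat x}=J\hat x+E(y_1-u),\qquad y_2=2(E^Tx_p-u).$$
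Direct differentiation gives
$$\frac{d}{dt}\big(2|x_p|^2+|\hat x|^2\big)=|y_r|^2-5|y_p|^2-|y_1-u|^2.$$
The bounded solutions with $y_1=u$ are those with $\dot{\hat x}=J\hat x$ and $x_p=2\hat x$, because $x_p-2\hat x$ evolves under the antistable matrix $A_p$. Along them $|y_r|^2=5|y_p|^2$.

Hence $g_0=1/5$, $P_0=\frac15\operatorname{diag}(2I,I)$ and $\mathcal Z=\{x_p=2\hat x\}$. On $\mathcal Z$,
$$\nu=5|u|^2,\qquad p_u=\tfrac35u,\quad q_u=\dot u,\qquad p_y=(0,\tfrac25u),\quad q_y=(0,4\dot u).$$
Thus $\mu_u=\frac65u^T\dot u$ and $\mu_y=\frac{16}5u^T\dot u$. Both have zero mean, so $\kappa_-=0$.

Put $k_0=(6\theta_u+16\theta_y)/25$. Apply Lemma 3(a) with $\omega=1$ and $\lambda_i=1-h_i$. Choose $\hat x\neq0$ with $J\hat x=\mathrm j\hat x$, take $x_p=2\lambda_u\hat x$, and choose $a$ so that $y_1=u$. This gives
$$G_L(h)\ge\frac{\lambda_u^2}{1+4(2\lambda_u\lambda_y-1)^2}=\frac15+k_0h+O(h^2).$$
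So $\underline\kappa_L\ge k_0$ in both cases.

In case (a), $u=\cos t$ up to scale and phase. Then $\langle(u\dot u)^+\rangle=1/(2\pi)$ and $\langle\nu\rangle=5/2$, so $\kappa=k_0/\pi$. On $\mathcal S$ we have $\mathbb Eu^2=\mathbb E\dot u^2=1/5$. By (18) and equality in (16), $\kappa_Q=k_0/2$. Theorem 2(c) now gives $\kappa_L=k_0$.

In case (b), $u^T\dot u=u^TJu=0$ on $\mathcal Z$, so $\kappa=\kappa_Q=0$. ∎

The LMIs lose accuracy here because they cannot distinguish a small delay from a small attenuation of the channel.

### 5.2 Many actuators

*Proof of (c).* Let $H$ be an $m\times m$ Hadamard matrix, with rows signed so that its diagonal entries equal one. Choose rationally independent $\omega_1,\dots,\omega_m\in[1,1+\varepsilon]$, and put $n_l(s)=\prod_{l'\ne l}(s^2+\omega_{l'}^2)$. Let $\chi$ be a real Hurwitz spectral factor of the positive even polynomial
$$|\chi(\mathrm j\omega)|^2=\prod_l(\omega^2-\omega_l^2)^2+\sum_l|n_l(\mathrm j\omega)|^2.$$
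The functions $\beta_l=n_l/\chi$ are strictly proper. They satisfy $\sum_l|\beta_l(\mathrm j\omega)|^2\le1$, with equality only at the frequencies $\pm\omega_l$. At $\pm\omega_l$, only $\beta_l$ is nonzero.

Let $(A_1,B_1,C_1)$ be the direct sum of minimal realizations of the $\beta_l$, so that it realizes $Y_1=\operatorname{diag}(\beta_l)$. For small $\delta>0$, take $D=I$, $C_m=\delta I$, $D_o=0$, $C_o=[C_1,\ 0]$, $L=[0,\ C_1]$, and
$$A_p=\begin{bmatrix}A_1&0\\0&A_1-\delta B_1C_1\end{bmatrix},\qquad B_p=\begin{bmatrix}B_1H^T\\\delta B_1\end{bmatrix},\qquad K=\begin{bmatrix}0&0\\B_1&0\end{bmatrix}.$$
Assumption 1(a) holds for small $\delta$, and the plant is observable. Its two blocks are controllable. They have disjoint spectra, because $\chi+\delta n_l$ and $\chi$ are coprime. Hence the plant is controllable.

We have $Y=[Y_1,\ 0]$ and $\Theta=Y_1H^T$. The Frobenius norm of $\Theta Y$ is $\sum_l|\beta_l|^2$, and at $\omega_l$ its only nonzero entry is in position $(l,l)$. By Lemma 4, $g_0=1$, and the motions in $\mathcal Z$ satisfy
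$$u_l=\rho_l\cos(\omega_lt+\phi_l),\qquad p_u=-Hu,\qquad\mu_u=-2\dot u^THu,\qquad\langle\nu\rangle=\tfrac12\sum_l\rho_l^2.$$

By rational independence, time averages equal averages over independent uniform phases. The $m^2$ products $\dot u_lu_{l'}$ therefore have zero mean and are mutually orthogonal. Their mean squares are at most $(1+\varepsilon)^2\rho_l^2\rho_{l'}^2/4$. Consequently
$$\langle\mu_u^+\rangle=\tfrac12\langle|\mu_u|\rangle\le\tfrac12\langle\mu_u^2\rangle^{1/2}\le(1+\varepsilon)\langle\nu\rangle,$$
and $\kappa\le(1+\varepsilon)\theta_u$.

Now let $\Sigma\in\mathcal S$ be the time average of $xx^T$ along a motion with all $\rho_l^2=2/m$. The $2m$ variables $u_l$ and $\dot u_l/\omega_l$ are then uncorrelated, with variance $1/m$. The positive eigenvalues of $\tilde M_u$ are the $m$ singular values of $\operatorname{diag}(\omega_l)H/m$, each at least $1/\sqrt m$. Equality in (16) gives $\kappa_Q\ge\sqrt m\,\theta_u$. ∎

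### 5.3 A fixed delay bound

*Proof of (d).* Take
$$\dot x_p=\Omega(\tilde u-x_p),\qquad y_p=\tilde u-x_p,\qquad C_m=K=D=1,\qquad L=1-1/\Omega.$$
Lemma 4 applies with $Y=L/(s+1)$. In particular, $\|\dot u\|\le\|y_r\|$.

Since $d_u\le1$, the map $t\mapsto t-\tau_u(t)$ is nondecreasing. Thus $\tilde u$ is absolutely continuous, and
$$b_l:=\int_l^{l+1}|\dot{\tilde u}|\le\int_{l-1}^{l+1}|\dot u|,\qquad\sum_{l\ge0}b_l^2\le4\|\dot u\|^2.$$
From $\dot y_p=-\Omega y_p+\dot{\tilde u}$ and $y_p(0)=0$ we obtain
$$\|y_p\|^2\le\frac1{2\Omega}\sum_{l,l'}e^{-\Omega(|l-l'|-1)^+}b_lb_{l'}\le\frac2\Omega\sum_lb_l^2\le\frac8\Omega\|y_r\|^2.$$

For the LMI bound, let $e_2=(0,1)^T$ and $\omega=\sqrt2/h_u$. Evaluate the Hermitian extension of (4) at two points.

- Take $x=x_y^\tau=x_y^h=e_2$ and $x_u^\tau=x_u^h=0$, with $a$ chosen so that $y_r=1+\mathrm j\omega$. Then $f=\mathrm j\omega x$, and $\Phi\le0$ gives $|e_2|^2_{R_u+S_u+Q_u}\le g(1+\omega^2)$.
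- Take $x_u^\tau=x_u^h=e_2$ and all other variables zero. Then $y_r=0$ and $y_p=L$, and $\Phi\le0$ gives $L^2\le|e_2|^2_{R_u+S_u+Q_u}$.

Together these give $g\ge L^2h_u^2/(2+h_u^2)\ge h_u^2/12$. ∎

## 6. Conclusions

Under Assumption 1 and fixed positive rate bounds, we determined the small-delay slopes of the worst-case OOG and of its best quadratic certificate. When $\kappa_-=0$ and $m=1$, the LMI slope of Seifullaev and Teixeira is within the sharp factor $\pi$ of the true slope. Quadratic certificates reduce this guarantee to $\pi/2$ and no further. With two channels the LMI factor can be infinite, while the quadratic version of (13) retains a factor of the optimal order $\sqrt m$. At a fixed delay bound, the LMIs admit no uniform factor.

The exact quadratic factor for $m\ge2$ remains open. So do the slopes for $d_i=0$ and for loops that violate Assumption 1(b). We have not verified that assumption for the third-order example of Seifullaev and Teixeira.
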